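# Weak Informativity of Multivariate Scale Mixture Priors at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** One prior is uniformly weakly informative relative to another when, at every level, it is no more likely to signal a prior-data conflict. For a multivariate $t$ prior and a normal base prior, Evans and Jang (2011) gave a condition that ensures this in the limit of infinite data. We prove that the same condition works at every sample size and that its constant cannot be lowered. This follows from a finite-sample theorem that covers every scale mixture of normals, every dimension and arbitrary scale matrices. For proportional scale matrices satisfying an eigenvalue restriction, we also obtain a necessary and sufficient condition at each sample size.

## 1. Introduction

Suppose that a normal prior has been elicited for a vector of means, and that the analyst wishes to replace it by a more cautious prior with heavier tails. How large must the scale of the new prior be? Following a suggestion of Gelman (2006), Evans and Jang (2011) made this question precise. They require that the new prior lead to no more prior-data conflicts than the base prior, when the data are generated under the base prior.

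Throughout, the minimal sufficient statistic is linear in the data and satisfies $T\sim N_k(\mu,C)$, with $C$ known and positive definite. A sample of $n$ from $N_k(\mu,I)$ corresponds to $T=\bar x$ and $C=n^{-1}I$. For a prior $\Pi_i$, let $M_i$ be the prior predictive distribution of $T$ and $m_i$ its density. The check of Evans and Moshonov (2006) signals a conflict when

$$P_i(t_0)=M_i\big(m_i(t)\le m_i(t_0)\big) \tag{1}$$

is small. As $T$ is linear, (1) coincides with the invariant $P$-value used by Evans and Jang.

For the base prior $N_k(\mu_0,\Sigma_1)$ and $C=n^{-1}I$, Evans and Jang (2011) proved three results. Write $A\le B$ when $B-A$ is positive semidefinite. Their Theorem 1 shows that a $N_k(\mu_0,\Sigma_2)$ prior is uniformly weakly informative exactly when $\Sigma_1\le\Sigma_2$. Their Theorem 2 gives a finite-sample sufficient condition for a $t$ prior when $k=1$. Their Theorem 3 shows that a $t_k(\mu_0,\Sigma_2,\lambda)$ prior is *asymptotically* uniformly weakly informative when

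$$\Sigma_2\ge\tau_\lambda^2\Sigma_1,\qquad \tau_\lambda^2=\frac2\lambda\left\{\frac{\Gamma((k+\lambda)/2)}{\Gamma(\lambda/2)}\right\}^{2/k}. \tag{2}$$

The last result concerns the limiting probability of a conflict, and so it gives no guarantee at any particular $n$.

Later work has concentrated on other checks and on computation. Nott et al. (2018) approximate the required $P$-values by simulation, Nott et al. (2020) base the check on a prior-to-posterior divergence, and Chakraborty, Nott and Evans (2022) search numerically for weakly informative priors in likelihood-free problems. To our knowledge, the three theorems above are still the best available for the present problem.

In Section 2 we express the comparison in terms of level sets. Section 3 contains the main theorem. It includes the sufficiency statements of all three results, removes the word "asymptotically" from the third, and allows any mixing distribution. Section 4 gives applications, and the proofs are in the Appendix.

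## 2. Comparing Priors Through Level Sets

The base prior is $\Pi_1=N_k(\mu_0,\Sigma_1)$. The alternative $\Pi_2$ is the distribution of

$$\mu_0+V^{1/2}\Sigma_2^{1/2}Z, \tag{3}$$

where $Z\sim N_k(0,I)$ and $V$ is any independent random variable with values in $[0,\infty)$. Both $\Sigma_1$ and $\Sigma_2$ are positive definite. Thus $M_1=N_k(\mu_0,C+\Sigma_1)$, while $M_2$ is the mixture over $V$ of the distributions $N_k(\mu_0,C+V\Sigma_2)$. Since $P_1$ is uniform under $M_1$, the definition of Evans and Jang (2011) takes the following form.

**Definition 1.** The prior $\Pi_2$ is *uniformly weakly informative* relative to $\Pi_1$ if $M_1(P_2(t)\le\gamma)\le\gamma$ for all $\gamma\in[0,1]$.

Part (i) of the next result specializes their Lemma 1. Part (ii) adapts the argument of their Lemma A.4.

**Lemma 1.** *(i) $\Pi_2$ is uniformly weakly informative relative to $\Pi_1$ if and only if*

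$$M_1(m_2>r)\ge M_2(m_2>r)\quad\text{for all } r>0. \tag{4}$$

*(ii) A necessary condition for (4) is $m_1(\mu_0)\ge m_2(\mu_0)$, that is,*

$$\det(C+\Sigma_1)^{-1/2}\ge E\det(C+V\Sigma_2)^{-1/2}. \tag{5}$$

In the limit $C\to0$, the sets $\{m_2>r\}$ are ellipsoids. Shrinking $\Sigma_1$ then increases their normal probability, as in Anderson (1955), and (4) reduces to a comparison of two radial distributions.

For $C\neq0$, the components of $M_2$ generally have different shapes, and the level sets need not even be convex. For example, take $k=2$, $\Sigma_2=I$ and $C=\operatorname{diag}(\delta,1)$, and let $V$ equal 0 or 1 with equal probabilities. For small $\delta$, a level set looks like an ellipse pierced by a long thin needle. So neither step of the limiting argument is available at finite $n$.

## 3. Deriving Weakly Informative Scale Mixtures

### 3.1. Comparing a Scale Mixture with a Normal Prior

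For $c>0$, put

$$\kappa(c)=\big\{E(c+V)^{-k/2}\big\}^{-2/k}-c,\qquad \kappa_0=\big\{EV^{-k/2}\big\}^{-2/k},$$

with $\kappa_0=0$ if the last expectation is infinite. Our main result is the following.

**Theorem 1.** *Let $c$ be the smallest eigenvalue of $\Sigma_2^{-1}C$. The prior (3) is uniformly weakly informative relative to the $N_k(\mu_0,\Sigma_1)$ prior whenever*

$$\Sigma_1\le\kappa(c)\,\Sigma_2. \tag{6}$$

*If $C$, $\Sigma_1$ and $\Sigma_2$ are proportional, then (6) is also necessary. Moreover, $\kappa(c)\downarrow\kappa_0$ as $c\downarrow0$, so $\Sigma_1\le\kappa_0\Sigma_2$ gives uniform weak informativity for every $C$.*

No moment condition is placed on $V$, and the three matrices need not commute. The necessity statement shows that, for each $k$, each $c$ and each distribution of $V$, no larger constant can replace $\kappa(c)$. When $V=1$ we have $\kappa(c)=1$, and (6) is the condition of Evans and Jang for two normal priors.

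The proof constructs $X\sim M_1$ and $Y\sim M_2$ with $m_2(X)\ge m_2(Y)$, first for finitely supported $V$. Both are obtained from one normal vector. For $X$ we use a triangular contraction, which can decrease $m_2$, although only by a controlled factor. For $Y$ we build a map that expands every coordinate and has a Jacobian large enough to offset this factor.

### 3.2. Comparing a Multivariate $t$ Prior with a Normal Prior

The $t_k(\mu_0,\Sigma_2,\lambda)$ prior is (3) with $1/V\sim\mathrm{Gamma}_{\rm rate}(\lambda/2,\lambda/2)$. Then $EV^{-k/2}=\tau_\lambda^k$, so $\kappa_0=\tau_\lambda^{-2}$.

**Corollary 1.** *Consider a sample of $n$ from $N_k(\mu,I)$. If $\Sigma_2\ge\tau_\lambda^2\Sigma_1$, then the $t_k(\mu_0,\Sigma_2,\lambda)$ prior is uniformly weakly informative relative to the $N_k(\mu_0,\Sigma_1)$ prior for every $n\ge1$. If $\det\Sigma_2<\tau_\lambda^{2k}\det\Sigma_1$, then it fails to be so for all large $n$.*

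In particular, the choice $\Sigma_2=\rho\Sigma_1$ works at all sample sizes if and only if $\rho\ge\tau_\lambda^2$. For a given $n$, condition (6) is weaker than (2), and evaluating it takes only a one-dimensional integral. When $k=1$, it reads

$$(1/n+\sigma_1^2)^{-1/2}\ge E(1/n+V\sigma_2^2)^{-1/2}.$$

This is the sufficient condition in Theorem 2 of Evans and Jang (2011), which is therefore also necessary.

### 3.3. Comparing Priors with Proportional Scale Matrices

Condition (5) is not sufficient in general, as the case of two normal priors shows. It is natural, however, to keep the elicited correlations by taking $\Sigma_2=\rho\Sigma_1$. We can then often find the exact threshold for $\rho$ without assuming that $\Sigma_1$ is proportional to $C$.

**Theorem 2.** *Let $\Sigma_2=\rho\Sigma_1$, and suppose that the eigenvalues $\ell_1\ge\dots\ge\ell_k$ of $C^{-1}\Sigma_1$ satisfy*

$$2(\ell_1-\ell_k)\le\ell_1+\dots+\ell_k. \tag{7}$$

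*Then the prior (3) is uniformly weakly informative relative to the $N_k(\mu_0,\Sigma_1)$ prior if and only if*

$$E\prod_{i=1}^k(1+\rho V\ell_i)^{-1/2}\le\prod_{i=1}^k(1+\ell_i)^{-1/2}. \tag{8}$$

When $C=n^{-1}I$, restriction (7) does not involve $n$. It holds if the largest eigenvalue of $\Sigma_1$ is at most half the trace. It also holds if the condition number of $\Sigma_1$ is at most $k+1$.

## 4. Applications

### 4.1. Weakly Informative Priors for Regression Coefficients

Let $y\sim N_n(X\beta,\sigma^2I)$, where $X$ has rank $k$ and $\sigma^2$ is known. The least squares estimate is minimal sufficient, with $C=\sigma^2(X'X)^{-1}$. By Theorem 1, condition (2) makes the $t_k(\beta_0,\sigma^2\Sigma_2,\lambda)$ prior uniformly weakly informative relative to the $N_k(\beta_0,\sigma^2\Sigma_1)$ prior for every design, however small or collinear. The prior can therefore be fixed before the design is known. For instance, $\Sigma_2=\Sigma_1$ suffices when $k=2$, and $\Sigma_2=(1+2/\lambda)^{1/2}\Sigma_1$ suffices when $k=4$.

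### 4.2. Weakly Informative Shrinkage Priors

The prior with density proportional to $\exp\{-\|\Sigma_2^{-1/2}(\mu-\mu_0)\|\}$ is (3) with $V\sim\chi^2_{k+1}$. It is thus uniformly weakly informative at every sample size whenever

$$\Sigma_1\le2\{\Gamma((k+1)/2)/\sqrt\pi\}^{2/k}\,\Sigma_2 .$$

If $EV^{-k/2}=\infty$, then (5) fails for large $n$, but Theorem 1 is still useful at a given $n$. Suppose that $\Pi_2$ puts mass $p$ at $\mu_0$ and mass $1-p$ on $N_k(\mu_0,\sigma_2^2I)$, and that $\Sigma_1=\sigma_1^2I$ and $C=n^{-1}I$. Then uniform weak informativity is equivalent to

$$p+(1-p)(1+n\sigma_2^2)^{-k/2}\le(1+n\sigma_1^2)^{-k/2}.$$

A suitable $\sigma_2^2$ exists exactly when $p<(1+n\sigma_1^2)^{-k/2}$.

## 5. Conclusions

The scaling rule (2) holds without any large-sample approximation. It is one case of a rule for all normal scale mixtures, whose best constant is determined by a single negative moment.

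Some questions remain open. We have not characterized all pairs $(\Sigma_1,\Sigma_2)$ that give uniform weak informativity, and we do not know whether (7) can be dropped from Theorem 2. The finite-sample problem with an unknown sampling variance is also not covered.

## Appendix

**Proof of Lemma 1.** The density $m_2$ is continuous, vanishes at infinity and decreases strictly along each ray from $\mu_0$. Hence each set $\{m_2=r\}$ has volume zero, and $H(r)=M_2(m_2\le r)$ increases continuously and strictly from 0 to 1 on $[0,m_2(\mu_0)]$. As $P_2=H\circ m_2$, we have $\{P_2\le H(r)\}=\{m_2\le r\}$, which gives (i).

As $r\uparrow m_2(\mu_0)$, the sets $\{m_2>r\}$ shrink to $\mu_0$. The ratio of the two sides of (4) therefore tends to $m_1(\mu_0)/m_2(\mu_0)$, which gives (ii). ∎

**Proof of Theorem 1.** Put $a=k/2$. Condition (4) is unchanged by invertible affine transformations of $T$. We may therefore assume that

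$$\mu_0=0,\qquad\Sigma_2=I,\qquad C=\operatorname{diag}(c+c_i),\qquad 0=c_1\le\dots\le c_k.$$

For $v>0$, let $\phi_v$ be the $N_k(0,\operatorname{diag}(c_i+v))$ density. With $W=c+V$ we have $m_2=E\phi_W$, and (6) becomes

$$C+\Sigma_1\le\operatorname{diag}(c_i+v_0),\qquad v_0=(EW^{-a})^{-1/a}. \tag{A.1}$$

Write $y\preceq x$ when $|y_i|\le|x_i|$ for all $i$. A function on $R^k$ is called *increasing* if it is nondecreasing for this order. We need three lemmas.

**Lemma A.1.** *Let $0<u<v$, and put*

$$\beta=\frac{(v/u)^a-1}{a},\qquad f=\phi_v-\phi_u-\beta v\,\partial_v\phi_v,\qquad t_i=\frac{x_i^2}{2(c_i+v)}.$$

*(i) We have $f=\operatorname{div}J$, where $J_i=\frac12x_ih_i\phi_v$ and $0\le h_i\le\beta$. The functions $h_i$ and their $x$-derivatives are continuous in $(x,v)$.*

*(ii) If $k\ge2$, there is an increasing function $L\ge0$ such that*

$$f/\phi_v\le L\le f/\phi_v+\sum_it_ih_i. \tag{A.2}$$

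*Proof.* Let $\theta_i=v/(c_i+v)$, $b_i=\beta\theta_i$ and $\alpha_i=(c_i+v)/(c_i+u)$, so that $\alpha_1\ge\dots\ge\alpha_k>1$. Since $1/\alpha_i=(1-\theta_i)+\theta_iu/v$, convexity of $s\mapsto s^{-a}$ gives $\alpha_i^a\le1-\theta_i+\theta_i(v/u)^a$. Equivalently,

$$\int_1^{\alpha_i}s^{a-1}\,ds\le b_i. \tag{A.3}$$

For $1\le s\le\alpha_1$, define

$$w_s=\prod_i\min(s,\alpha_i)^{1/2},\qquad D_s=\sum_i\{\min(s,\alpha_i)-1\}t_i,\qquad\psi_s=w_se^{-D_s}\phi_v,$$

and write $w=w_{\alpha_1}$ and $D=D_{\alpha_1}$. Then $\psi_1=\phi_v$ and $\psi_{\alpha_1}=\phi_u$. Also $v\,\partial_v\phi_v=\phi_v\sum_i\theta_i(t_i-\frac12)$, so

$$f/\phi_v=1-we^{-D}+\sum_ib_i(\tfrac12-t_i). \tag{A.4}$$

(i) Set

$$h_i=b_i-\int_1^{\alpha_i}\frac{w_s}{s}\,e^{-D_s}\,ds.$$

The continuity assertion is clear from this formula. Since $w_s\le s^a$, (A.3) gives $0\le h_i\le b_i\le\beta$. Writing $\partial_i=\partial/\partial x_i$, we have, apart from finitely many $s$,

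$$\partial_s\psi_s=\sum_{i:\alpha_i>s}\Big(\frac1{2s}-t_i\Big)\psi_s=\frac1{2s}\sum_{i:\alpha_i>s}\partial_i(x_i\psi_s).$$

Similarly, $\frac12\partial_i(x_i\phi_v)=(\frac12-t_i)\phi_v$. Therefore

$$\operatorname{div}J=\phi_v\sum_ib_i(\tfrac12-t_i)-\int_1^{\alpha_1}\partial_s\psi_s\,ds=f.$$

(ii) Let $g(s)=\min(s^{a-1},w)$. This function is nondecreasing because $a\ge1$. It satisfies $g(1)=1$ and $w_s/s\le g(s)\le s^{a-1}$. Define

$$L=1-we^{-D}+\tfrac12\sum_ib_i-\sum_it_i\int_1^{\alpha_i}g(s)e^{-D_s}\,ds.$$

By (A.4), the right inequality in (A.2) follows from $g(s)\ge w_s/s$. The left one follows from $g(s)\le s^{a-1}$ and (A.3).

The last sum in $L$ equals $-\int_1^{\alpha_1}g(s)\,\partial_se^{-D_s}\,ds$. Integrating by parts, we get

$$L=\tfrac12\sum_ib_i-\{w-g(\alpha_1)\}e^{-D}-\int_1^{\alpha_1}g'(s)e^{-D_s}\,ds.$$

Each $D_s$ is increasing, $g'\ge0$ and $g(\alpha_1)\le w$. Hence $L$ is increasing. Finally, (A.2) and part (i) give $L(0)=f(0)/\phi_v(0)=\frac12\sum_ih_i(0)\ge0$. ∎

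The next lemma obtains a transport map by integrating a velocity field along a path of densities, a device due to Moser (1965). Our path merges atoms of $W^{-a}$ at their barycentre, which is reminiscent of the embedding of Azéma and Yor (1979). The point of this choice is that it yields (A.5).

**Lemma A.2.** *Suppose that $W$ takes finitely many positive values. Put $m=E\phi_W$ and $v_0=(EW^{-a})^{-1/a}$. Then there is a diffeomorphism $\Phi$ of $R^k$ that carries the density $\phi_{v_0}$ to $m$ and satisfies $z\preceq\Phi(z)$ for all $z$. If $k\ge2$, it also satisfies*

$$\frac{m(\Phi(z))}{\phi_{v_0}(z)}\le\frac{m(y)}{\phi_{v_0}(y)}\qquad\text{whenever }y\preceq z. \tag{A.5}$$

*Proof.* Let $W$ take the values $v_1<\dots<v_N$ with probabilities $q_j>0$. We use induction on $N$. For $N=1$, the identity map works.

*Step 1: a path of mixtures.* Let $N\ge2$. For $0\le\epsilon\le q_1$, define $v(\epsilon)$ by

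$$\epsilon v_1^{-a}+(q_1+q_N-\epsilon)\,v(\epsilon)^{-a}=q_1v_1^{-a}+q_Nv_N^{-a}. \tag{A.6}$$

Then $v(\epsilon)$ is smooth and strictly increasing, with $v(0)>v_1$ and $v(q_1)=v_N$. Put

$$m^\epsilon=\epsilon\phi_{v_1}+\sum_{1<j<N}q_j\phi_{v_j}+(q_1+q_N-\epsilon)\phi_{v(\epsilon)}.$$

We have $m^{q_1}=m$, and by (A.6) all of these mixtures have the same value of $v_0$.

Let $\epsilon_0$ be the least $\epsilon\in[0,q_1]$ with $v(\epsilon)\ge v_{N-1}$. Either $\epsilon_0=0$ or $v(\epsilon_0)=v_{N-1}$. In both cases $m^{\epsilon_0}$ has at most $N-1$ components, so the induction hypothesis provides a map $\Phi_0$ for it. From now on $\epsilon\in[\epsilon_0,q_1]$, so that $v(\epsilon)$ is the largest scale occurring in $m^\epsilon$.

*Step 2: the flow.* Apply Lemma A.1 with $u=v_1$ and $v=v(\epsilon)$. Differentiating (A.6) gives $(q_1+q_N-\epsilon)v'(\epsilon)=\beta v$. Hence

$$\partial_\epsilon m^\epsilon=-f=-\operatorname{div}J.$$

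Let $U=J/m^\epsilon$. This field and its $x$-derivatives are continuous in $(x,\epsilon)$. Since $m^\epsilon\ge q_N\phi_v$, the component $U_i$ is $x_i$ times a factor in $[0,\beta/(2q_N)]$, and $\beta$ is bounded in $\epsilon$. So the equation $dx/d\epsilon=U$ defines a flow of diffeomorphisms on $[\epsilon_0,q_1]$, and each $|x_i(\epsilon)|$ is nondecreasing. Along a trajectory,

$$\frac{d}{d\epsilon}\log m^\epsilon(x(\epsilon))=\frac{-\operatorname{div}J+U\cdot\nabla m^\epsilon}{m^\epsilon}=-\operatorname{div}U. \tag{A.7}$$

Let $\Psi$ send $x(\epsilon_0)$ to $x(q_1)$. By Liouville's formula, its Jacobian determinant is $\exp\int\operatorname{div}U\,d\epsilon$. Thus (A.7) shows that $\Psi$ carries $m^{\epsilon_0}$ to $m$. Consequently $\Phi=\Psi\circ\Phi_0$ carries $\phi_{v_0}$ to $m$, and $z\preceq\Phi(z)$.

*Step 3: the bound.* Let $k\ge2$. Every scale in $m^\epsilon$ is at most $v$. It follows that $\phi_v/m^\epsilon$ is increasing and that $-x_i\partial_i\log m^\epsilon\ge2t_i$. Using $h_i\ge0$ and (A.2), we obtain

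$$\operatorname{div}U=\frac{f-J\cdot\nabla\log m^\epsilon}{m^\epsilon}\ge\frac{\phi_v}{m^\epsilon}\Big(\frac f{\phi_v}+\sum_it_ih_i\Big)\ge\frac{\phi_v}{m^\epsilon}\,L.$$

The last expression is a product of nonnegative increasing functions, and by (A.2) it is at least $f/m^\epsilon$. So, for $y\preceq x$,

$$\operatorname{div}U(x)\ge\frac{f(y)}{m^\epsilon(y)}=-\partial_\epsilon\log m^\epsilon(y). \tag{A.8}$$

Now fix $y\preceq z$ and start the trajectory at $\Phi_0(z)$. Then $y\preceq x(\epsilon)$ throughout. Integrating (A.7) and using (A.8) gives

$$\frac{m(\Phi(z))}{m^{\epsilon_0}(\Phi_0(z))}\le\frac{m(y)}{m^{\epsilon_0}(y)}.$$

Multiplying this by (A.5) for $\Phi_0$ and $m^{\epsilon_0}$ completes the induction. ∎

The third lemma takes the place of Anderson's inequality.

**Lemma A.3.** *Let $m$ and $v_0$ be as in Lemma A.2, and put $s_i(x)=x_i^2/\{2(c_i+v_0)\}$. If*

$$\sum_{i\le j}s_i(x)\le\sum_{i\le j}s_i(z)\qquad\text{for }j=1,\dots,k, \tag{A.9}$$

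*then*

$$m(x)\ge\phi_{v_0}(z)\min_{y\preceq z}\frac{m(y)}{\phi_{v_0}(y)}.$$

*Proof.* Let $A_i=(c_i+v_0)/(c_i+W)$. Then $\log m(x)=F(s(x))$, where

$$F(s)=\log E\Big\{\phi_W(0)\exp\Big(-\sum_iA_is_i\Big)\Big\}$$

is smooth and convex. Let $y$ attain the minimum, and put $d_i=-(\partial F/\partial s_i)(s(y))$. Then $d_i=E^*A_i$, where $E^*$ refers to the distribution of $W$ reweighted by $\phi_W(y)/m(y)$. Set $\bar d_i=\max(d_i,1)$.

The point $s(y)$ minimizes $F(s)+\sum_is_i$ over the box $0\le s_i\le s_i(z)$. Hence $s_i(y)=s_i(z)$ if $d_i>1$, and $s_i(y)=0$ if $d_i<1$. In every case,

$$(d_i-1)s_i(y)=(\bar d_i-1)s_i(z). \tag{A.10}$$

Next, $d_i=\eta(v_0/(c_i+v_0))$, where

$$\eta(\theta)=E^*\{1+\theta(W/v_0-1)\}^{-1},\qquad0\le\theta\le1.$$

The function $\eta$ is convex and $\eta(0)=1$. So $\max(\eta,1)$ is convex and has its minimum at 0, and it is therefore nondecreasing. This gives $\bar d_1\ge\dots\ge\bar d_k>0$. Summation by parts with (A.9), followed by (A.10), now yields

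$$\sum_id_is_i(x)\le\sum_i\bar d_is_i(x)\le\sum_i\bar d_is_i(z)=\sum_is_i(z)+\sum_i(d_i-1)s_i(y).$$

By the convexity of $F$,

$$\log m(x)\ge\log m(y)-\sum_id_i\{s_i(x)-s_i(y)\}\ge\log m(y)+\sum_is_i(y)-\sum_is_i(z).$$

The right side is $\log\{\phi_{v_0}(z)m(y)/\phi_{v_0}(y)\}$. ∎

We return to the theorem. Assume (A.1), and suppose first that $W$ takes finitely many values. Let $\Delta=\operatorname{diag}((c_i+v_0)^{1/2})$, and take the Cholesky factorization

$$\Delta^{-1}(C+\Sigma_1)\Delta^{-1}=RR',$$

with $R$ lower triangular. For $\zeta\sim\phi_{v_0}$, put $X=\Delta R\Delta^{-1}\zeta$ and $Y=\Phi(\zeta)$. Then $X\sim M_1$ and $Y\sim M_2$. The map defining $X$ is the triangular transport of Knothe (1957).

Let $R_j$ be the leading $j\times j$ block of $R$. Then $R_jR_j'$ is the leading block of $RR'\le I$, so $R_j$ has operator norm at most 1. The first $j$ coordinates of $\Delta^{-1}X$ are obtained by applying $R_j$ to the first $j$ coordinates of $\Delta^{-1}\zeta$. Hence (A.9) holds with $x=X$ and $z=\zeta$. For $k\ge2$, Lemmas A.3 and A.2 give

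$$m_2(X)\ge\phi_{v_0}(\zeta)\min_{y\preceq\zeta}\frac{m_2(y)}{\phi_{v_0}(y)}\ge m_2(Y).$$

For $k=1$ we have $|X|\le|\zeta|\le|Y|$, and again $m_2(X)\ge m_2(Y)$. This proves (4).

For general $W$, note that $0<W^{-a}\le c^{-a}$, and define $W_\nu$ for $\nu=1,2,\dots$ by

$$W_\nu^{-a}=E\big(W^{-a}\,\big|\,\lfloor2^\nu W^{-a}\rfloor\big).$$

Each $W_\nu$ takes finitely many values in $[c,\infty)$ and has the same $v_0$ as $W$. Also $W_\nu\to W$ almost surely. The map $v\mapsto\phi_v$ is bounded and continuous in the supremum norm on $[c,\infty)$, so $m^{(\nu)}=E\phi_{W_\nu}$ converges uniformly to $m_2$.

With $Z\sim N_k(0,I)$ independent of $W$, the vectors $Y_\nu=\operatorname{diag}((c_i+W_\nu)^{1/2})Z$ converge almost surely to a vector $Y\sim M_2$. By the case already treated, for $X\sim M_1$,

$$P\big(m^{(\nu)}(X)>r\big)\ge P\big(m^{(\nu)}(Y_\nu)>r\big).$$

Neither $m_2(X)$ nor $m_2(Y)$ has atoms, so letting $\nu\to\infty$ gives (4).

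If the three matrices are proportional, write $C=c\Sigma_2$ and $\Sigma_1=s\Sigma_2$. Then (5) reads $(c+s)^{-a}\ge E(c+V)^{-a}$, which is $s\le\kappa(c)$. This proves necessity.

Finally, Jensen's inequality gives

$$\kappa'(c)=\frac{E(c+V)^{-a-1}}{\{E(c+V)^{-a}\}^{(a+1)/a}}-1\ge0,$$

and $\kappa(c)\to\kappa_0$ as $c\downarrow0$ by monotone convergence. ∎

**Proof of Corollary 1.** The first statement is Theorem 1 with $\kappa_0=\tau_\lambda^{-2}$. As $n\to\infty$, the left side of (5) tends to $(\det\Sigma_1)^{-1/2}$. By monotone convergence, the right side tends to $\tau_\lambda^k(\det\Sigma_2)^{-1/2}$. The second statement now follows from Lemma 1(ii). ∎

**Proof of Theorem 2.** Inequality (8) is (5), so it is necessary. For sufficiency, use the coordinates from the proof of Theorem 1. Then $m_2=E\phi_W$ with $W\ge c$, and $m_1=\phi_{v_*}$ with $v_*=c+1/\rho$. Fix $r>0$, and put

$$K=\{m_2>r\},\qquad B(v)=\int_K\phi_v\,dx,\qquad\omega(v)=\phi_v(0).$$

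The set $K$ is bounded, and $y\preceq x\in K$ implies $y\in K$. In particular, $B$ is nonincreasing. We will show that $B'/\omega'$ is nondecreasing on $[c,\infty)$.

Write

$$p_i=\frac1{c_i+v},\quad t_i=\frac{p_ix_i^2}2,\quad S=\sum_ip_i,\quad\bar p=\frac1S\sum_ip_i^2,\quad Q=\sum_ip_it_i.$$

At $v=c$ we have $p_i=\rho\ell_i$, and each ratio $p_i/p_1$ is nondecreasing in $v$. So (7) implies that $2(p_1-p_k)\le S$ for all $v\ge c$. The numbers

$$e_{ij}=\frac12+\frac{p_i-p_j}S$$

are therefore nonnegative. They satisfy $e_{ij}+e_{ji}=1$ and $\sum_je_{ij}p_j=S/2+p_i-\bar p$.

Since $\omega'=-S\omega/2$ and $\partial_v\phi_v=(Q-S/2)\phi_v$, we have

$$\frac{\partial_v\phi_v}{\omega'}=\Big(1-\frac{2Q}S\Big)\exp\Big(-\sum_it_i\Big).$$

Using $\partial_v\sum_it_i=-Q$, $\partial_vQ=-2\sum_ip_i^2t_i$ and $S'=-S\bar p$, we find that

$$\partial_v\Big(\frac{\partial_v\phi_v}{\omega'}\Big)=\frac{2\phi_v}{S\omega}\Big\{\sum_ip_it_i\Big(\frac S2+2p_i-\bar p\Big)-Q^2\Big\}. \tag{A.11}$$

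Now let $G_j=p_jx_j\phi_v\sum_ie_{ij}p_it_i$. Then

$$\partial_jG_j=p_j\phi_v\Big\{(1-2t_j)\sum_ie_{ij}p_it_i+p_jt_j\Big\}.$$

Summing over $j$ and using the two identities for $e_{ij}$ shows that (A.11) equals $\{2/(S\omega)\}\sum_j\partial_jG_j$. Each nonempty section of $K$ parallel to the $j$th axis is a symmetric interval, and $G_j$ has the sign of $x_j$. Hence $\int_K\partial_jG_j\,dx\ge0$, and so $B'/\omega'$ is nondecreasing.

Put $\xi=B'(v_*)/\omega'(v_*)\ge0$. Because $\omega'<0$, we have $B'\le\xi\omega'$ to the right of $v_*$ and $B'\ge\xi\omega'$ to the left. Therefore

$$B(v)-B(v_*)\le\xi\{\omega(v)-\omega(v_*)\}\qquad\text{for all }v\ge c.$$

Setting $v=W$ and taking expectations gives

$$M_2(K)-M_1(K)\le\xi\{m_2(0)-m_1(0)\},$$

which is at most 0 by (8). This is (4). ∎
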